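# Mean-Field Variational Bayes in Persistent Two-State Hidden Markov Models: Forbidden Values and Irregular Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes in state space models is known to converge, in general, to the wrong parameter value. Existing distribution theory treats this as regular misspecification, with a smooth bias and Gaussian fluctuations around it. We show that this picture fails for the globally optimized mean-field approximation in a two-state hidden Markov model with finitely many observation values. In an explicit region of persistent chains, there is an open and dense set of parameter values to which the method cannot converge, for any data process whose conditional probabilities obey a fixed positive lower bound. When only the balance between the two regimes is unknown, and persistence is high enough, we also obtain the limit theory. The variational limit is a strictly increasing function of the truth that jumps in every interval. A Bernstein–von Mises theorem holds at almost every true value, yet for a generic true value the estimator converges more slowly than any prescribed rate. Inverting the discontinuous limit gives a $\sqrt n$-consistent, asymptotically normal estimator at all but countably many true values.

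## 1 Introduction

State space models (SSMs) combine a few global parameters with one latent state per observation. Variational Bayes (VB) replaces integration over the states by optimization, and the resulting error need not disappear as the sample grows. Wang and Titterington (2004) and Turner and Sahani (2011) exhibited this bias in linear Gaussian models. Frazier, Loaiza-Maya and Martin (2021) traced it to Jensen's gap, the difference between the log-likelihood and its variational lower bound. They showed that the variational posterior concentrates at a pseudo-true value, assuming that the limiting criterion has a well-separated maximum.

What happens around that value has been studied under regularity assumptions. Wang and Blei (2019) assume local asymptotic normality of the variational log-likelihood. Westling and McCormick (2019) treat independent observations with unique, smooth local optimizers. Balke, Bonhomme and Lamadon (2026) correct the bias by indirect inference, which works through the map from true to pseudo-true values. Gassiat and Le Corff (2023) give risk bounds for independent copies of an SSM. To our knowledge, it has not been determined whether the usual regularity holds for one long series when the optimization over the states is not concave.

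We settle this question for the mean-field approximation in a persistent two-state hidden Markov model with discrete observations. There are three contributions.

First, we show that the limiting variational criterion is rough throughout an explicit region of the parameter space. As a consequence, an open and dense subset of that region is *forbidden*: VB avoids it for every data process whose conditional probabilities obey a fixed positive lower bound. All parameters may be unknown in this result.

Second, with one unknown transition parameter and sufficiently high persistence, we show that the pseudo-true value jumps on a dense set of true values. The usual asymptotic theory is then valid almost everywhere, but it fails for generic true values in the sense of Baire.

Third, in the same one-parameter model, we prove a limit theorem that holds at every true value outside the countable set of jumps. It says that the variational estimator becomes asymptotically normal once the pseudo-true map is inverted.

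The mechanism has relatives in statistical physics. Derrida, Vannimenus and Pomeau (1978) found cascades of ground-state transitions in random Ising chains, and Bruinsma and Aeppli (1983) found devil's staircases in such chains. Allahverdyan and Galstyan (2009) found related transitions in maximum a posteriori decoding of a binary hidden Markov model. These works concern the chain at given parameters, whereas we study the mean-field criterion and the estimator it defines. We borrow lattice comparison from Topkis (1978). Our use of long runs of one symbol adapts the barriers of Lember and Koloydenko (2008), although mean-field barriers separate past from future only approximately.

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ and may change between lines. A set is residual if it contains a countable intersection of open dense sets. All proofs are in the Appendix.

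## 2 The hidden Markov model: exact inference

Let $X_t\in\{-1,+1\}$ be a stationary Markov chain that leaves state $\pm1$ with probability $\alpha_\pm\in(0,1)$. Given the states, the observations are independent and take values in a finite set, with positive probabilities $g_\pm(y)$. We use the coordinates $\theta=(J,b,g)$, where

$$
J=\frac14\log\frac{(1-\alpha_+)(1-\alpha_-)}{\alpha_+\alpha_-},\qquad b=\frac12\log\frac{1-\alpha_+}{1-\alpha_-}.
$$

Thus $J$ measures persistence, and $b$ governs the balance between the regimes. We assume $J>0$, and write

$$
a(y)=\tfrac12\log\{g_+(y)/g_-(y)\},\qquad h(y)=a(y)+b .
$$

Let $\zeta$ be the unique solution of $\tanh\zeta=\tanh J\tanh(b+\zeta)$. It is smooth in $(J,b)$, increasing in $b$, and satisfies $|\zeta|<J$. The transition probability from $x$ to $x'$ equals $\exp\{Jxx'+(b+\zeta)x'-\zeta x-A\}$ for a smooth function $A=A(J,b)$. The stationary law is proportional to $e^{(b+2\zeta)x}$. Hence

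$$
\log p_\theta(x_1^n,y_1^n)=J\sum_{t<n}x_tx_{t+1}+\sum_{t\le n}h(y_t)x_t+\zeta(x_1+x_n)-nA+\frac12\sum_{t\le n}\log\{g_+(y_t)g_-(y_t)\}+A_0, \tag{1}
$$

where $A_0=A_0(J,b)$ is smooth and does not depend on $n$.

Exact inference in this model is regular. Under standard identification conditions, the maximum likelihood estimator and the posterior are asymptotically normal (Bickel, Ritov and Rydén, 1998; de Gunst and Shcherbakova, 2008).

## 3 The hidden Markov model: variational inference

### 3.1 Overview

The mean-field family consists of all product laws on the states, indexed by their means $m_t\in[-1,1]$. Let $H(m)$ be the entropy of a $\pm1$ variable with mean $m$.

Consider an interval $I$ of integers, real *fields* $(h_i)_{i\in I}$, and fixed *boundary values* in $[-1,1]$ at the two sites adjacent to $I$. Define

$$
\Phi(m)=J\sum_{\{i,i+1\}\cap I\neq\emptyset}m_im_{i+1}+\sum_{i\in I}\{h_im_i+H(m_i)\}.
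$$

We call any global maximizer of $\Phi$ an *optimizer*. The restriction of an optimizer to a subinterval is an optimizer for the boundary values it inherits. Every optimizer lies in $(-1,1)^I$ and satisfies

$$
m_i=\tanh\{h_i+J(m_{i-1}+m_{i+1})\}. \tag{2}
$$

By (1), the evidence lower bound, maximized over the state approximation, is

$$
\widehat L_n(\theta)=\max\Phi-nA+\frac12\sum_{t\le n}\log\{g_+(y_t)g_-(y_t)\}+A_0. \tag{3}
$$

Here $I=\{1,\dots,n\}$, $h_t=h(y_t)$, and both boundary values equal $\zeta/J$.

The variational point estimator $\widehat\theta_n$ is a maximizer of $\widehat L_n$, with ties broken by a fixed rule. Following Frazier et al. (2021), the *idealized* variational posterior has density proportional to $\exp\{\widehat L_n(\theta)\}$ times the prior. The *fully factorized* posterior is the $\theta$-marginal of a best approximation of the form $q(\theta)\prod_tq_t(x_t)$.

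### 3.2 Values that the variational posterior cannot reach

The first result does not require the model to be correctly specified.

**Assumption 3.1.** (i) $\Theta$ is the product of a nondegenerate compact interval for $b$ and a compact convex set for $(J,g)$, which may be a single point. The prior density is continuous and positive on $\Theta$. (ii) For some $\kappa>0$, $\Pr(Y_t=y\mid Y_1^{t-1})\ge\kappa$ for all $t$ and $y$.

Let $\mathcal R$ be the open set of parameters satisfying

$$
\min_yh(y)<0<\max_yh(y),\qquad \frac{4J}5>2+\max_y|h(y)|,\qquad \lambda:=8Je^{-16J/5}<\kappa^4. \tag{4}
$$

The first condition says that the data can favor either regime. The other two require persistence. In particular, $J>5/2$ on $\mathcal R$.

**Example 3.1.** Take binary observations with $g_+=(0.7,0.3)$ and $g_-=(0.3,0.7)$, and let $\kappa=0.3$. Then (4) holds whenever $\alpha_+=\alpha_-\le1/500$.

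The key fact is that every interval of $b$-values contains a point at which some word in the data makes the state approximation switch abruptly.

**Lemma 3.1.** *Fix $(J,g)$ and a compact interval $\mathcal B$ such that $(J,b,g)\in\mathcal R$ for all $b\in\mathcal B$. Let $b_1<b_2$ be interior points of $\mathcal B$. There is an integer $k_0$ with the following property.*

*For all large $r$, put $\delta=J\lambda^r$. There exist a word of length $N=4r+k_0$, a position in that word, and $b^\circ\in[b_1,b_2]$ such that, wherever the word occurs in $I$, every optimizer at $b^\circ+\delta$ exceeds every optimizer at $b^\circ-\delta$ by more than $1/2$ at that position. This holds for all remaining data and all boundary values.*

The word has probability at least $\kappa^N$, which is of order $\kappa^{4r}$. The switch occupies an interval of the much smaller length $2J\lambda^r$. It therefore contributes an upward curvature that the smooth term $-nA$ cannot offset.

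**Theorem 3.1.** *Under Assumption 3.1 there is a relatively open and dense subset $\mathcal G$ of $\Theta\cap\mathcal R$, depending only on $\Theta$ and $\kappa$, with the following properties.*

*(i) For each compact $\mathcal C\subset\mathcal G$ there is $c>0$ such that, for all large $n$ and uniformly over the data laws allowed by Assumption 3.1,*

$$
\Pr\Big\{\max_{\mathcal C}\widehat L_n\le\max_\Theta\widehat L_n-cn\Big\}\ge1-e^{-cn}.
$$

*On this event $\widehat\theta_n\notin\mathcal C$. The idealized posterior gives $\mathcal C$ mass at most $e^{-cn/2}$, and the fully factorized posterior gives it mass at most $Cn^{-1}\log n$.*

*(ii) If the data are also stationary and ergodic, $\widehat L_n/n$ converges uniformly, almost surely, to a function $\mathcal L$ that has no maximizer in $\mathcal G$. On no nondegenerate $b$-segment in $\Theta\cap\mathcal R$ is the right derivative $\partial_b\mathcal L$ Hölder continuous of any order greater than*

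$$
D=\frac{4\log\kappa}{\log\lambda}<1 .
$$

The exponent $D$ tends to zero as $J\to\infty$.

**Corollary 3.1.** *Let Assumption 3.1(i) hold with $\Theta$ of full dimension. Suppose the model is correctly specified, and consider true values with $\min g_\pm\ge\kappa$. Then VB is inconsistent at every such value in $\mathcal G$. Moreover, on no nonempty open set of such values is the variational limit a continuous one-to-one map into $\mathcal R$.*

### 3.3 The limit distribution

We now let $b$ be the only unknown parameter, and write $\widehat b_n$ for its estimator.

**Assumption 3.2.** (i) $J$ and $g$ are known, with $g_+\ne g_-$. (ii) $\Theta=[-B,B]$, where $0<B<\min\{\max a,-\min a\}$, and the prior density is continuous and positive. (iii) The data come from the model with $b=b_0\in\Theta_0$, where $\Theta_0$ is the open interval on which $1/4<\Pr(X_t=1)<3/4$. (iv) $J\ge J_0(g,B)$, a finite threshold above which $\Theta\subset\mathcal R$ with $\kappa=\min g_\pm$, and Lemma A.3 applies.

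Write $\mathcal L(b_0,b)$ for the limiting criterion, and $b_\star(b_0)$ for its largest maximizer. Define the generalized inverse

$$
\psi(b)=\sup\{b_0\in\Theta_0:b_\star(b_0)\le b\},
$$

where the supremum of the empty set is $\inf\Theta_0$.

**Theorem 3.2.** *Suppose Assumption 3.2 holds.*

*(i) There is $c>0$ such that $b_\star(b_0')-b_\star(b_0)\ge c(b_0'-b_0)$ whenever $b_0<b_0'$. The range of $b_\star$ is nowhere dense, and its jumps form a countable dense set $\mathcal D\subset\Theta_0$. For $b_0\in\mathcal D$, the limiting criterion has at least two maximizers. For $b_0\notin\mathcal D$, it has exactly one, and $\widehat b_n\to b_\star(b_0)$ almost surely.*

*(ii) For every $b_0\notin\mathcal D$ there are $\sigma,\Gamma\in(0,\infty)$ such that*

$$
\sqrt n\,\{\psi(\widehat b_n)-b_0\}\Rightarrow N(0,\sigma^2/\Gamma^2).
$$

*(iii) At every $b_0$ where $b_\star$ has a finite derivative $\dot b_\star$, and hence at Lebesgue-almost every $b_0$,*

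$$
\sqrt n\,\{\widehat b_n-b_\star(b_0)\}\Rightarrow N(0,\dot b_\star^2\sigma^2/\Gamma^2).
$$

*At these values, the total variation distance between the idealized posterior and $N\{\widehat b_n,\dot b_\star/(n\Gamma)\}$ tends to zero in probability.*

*(iv) Let $e_n\to0$ be any positive sequence. For a residual set of $b_0\in\Theta_0$, there are infinitely many $n$ for which some number $s_n$ satisfies*

$$
\Pr(\widehat b_n<s_n)>1/3,\qquad \Pr(\widehat b_n>s_n+e_n)>1/3 .
$$

Apply part (iv) to the square root of any proposed rate. It follows that, for generic $b_0$, the estimator does not attain that rate around any deterministic centering sequence.

## 4 Implications

### 4.1 Inference on the global parameters

In the setting of Theorem 3.2, the well-separated maximum assumed by Frazier et al. (2021, Assumption 3.2) exists outside a countable set of true values. It does not exist throughout any interval. Similarly, the Gaussian limit sought by Wang and Blei (2019) holds almost everywhere, but there is no interval on which it holds everywhere.

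The classical theory of indirect inference uses a smooth, invertible map from true to pseudo-true values (Gouriéroux, Monfort and Renault, 1993). Corollary 3.1 rules out such a map into $\mathcal R$ on every open set. In the one-parameter model, however, the correction itself survives. The inverse $\psi$ is Lipschitz and is constant across each jump. Theorem 3.2(ii) shows that applying it removes the bias and restores the $\sqrt n$ rate at every $b_0\notin\mathcal D$.

### 4.2 Prediction

Fix $y$ with $g_+(y)\neq g_-(y)$. The long-horizon forecast of this value under parameter $b$ is

$$
\Pr\nolimits_b(X_t=1)\,g_+(y)+\Pr\nolimits_b(X_t=-1)\,g_-(y).
$$

This is a smooth function of $b$ with nonzero derivative. Under Assumption 3.2, the forecast based on $\widehat b_n$ therefore inherits the dense jumps in its limit and the generic absence of a convergence rate. The forecast based on $\psi(\widehat b_n)$ is $\sqrt n$-consistent for every $b_0\notin\mathcal D$.

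## 5 Discussion

A Jensen's gap that does not vanish can do more than displace the posterior. In the model studied here, it also removes an open dense set of possible answers and makes the bias discontinuous in every interval. The cause is the presence of competing optimizers for the states, which a single long series produces at arbitrarily fine scales of the parameter.

The results have limits. They concern two states, finitely many observation values, high persistence and global optimization over the mean-field family. The distribution theory covers one unknown parameter, and does not describe the estimator at the points of $\mathcal D$. The forbidden intervals that the proof constructs are very thin, and we make no claim about their effect at a given sample size. Continuous observations and structured approximations remain open.

## Appendix A: Technical results

### A.1 Proofs of the main results

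The auxiliary Lemmas A.1–A.5 are stated and proved in Section A.2.

**Proof of Lemma 3.1.** Let $y^+$ and $y^-$ maximize and minimize $a$. Choose $\eta>0$ such that $h(y^+)\ge\eta$ and $h(y^-)\le-\eta$ on $\mathcal B$. Let $M$ be the maximum of $|h(y)|$ over $y$ and $b\in\mathcal B$, and put $K=M+\frac12\log2$.

Take $r_0$ and $z(b)=z\{h(y^+)\}$ from Lemma A.2. Set $j=r+r_0$, and fix $k$, independent of $r$, such that

$$
\tfrac45(b_2-b_1)(k-2r_0)>8J. \tag{5}
$$

*Step 1: a word whose optimizers are positive at $b_2$.* We construct a *core* word on the sites $1,\dots,2j+k$. Work at $b=b_2$, with left boundary value $z(b_2)$. Let $V_i(\xi)$ be the optimal value on sites $1,\dots,i$ when the right boundary value is $\xi$. Then $V_0(\xi)=Jz(b_2)\xi$ and

$$
V_i(\xi)=\max_{|m|\le1}\{V_{i-1}(m)+(h_i+J\xi)m+H(m)\}. \tag{6}
$$

Write $V_i(\pm1)=c_i\pm u_i$ and $v_i=u_{i-1}+h_i$. Place $y^+$ at the first $j$ sites and the last $j$ sites. At each of the $k$ middle sites, place $y^+$ if $u_{i-1}<0$, and $y^-$ otherwise.

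Each $V_i$ is convex. Hence $V_{i-1}(m)\le c_{i-1}+u_{i-1}m$, with equality at $m=\pm1$. Since $0\le H\le\log2$ and $H(\pm1)=0$,

$$
0\le V_i(\xi)-c_{i-1}-|v_i+J\xi|\le\log2. \tag{7}
$$

Put $d_i(\xi)=V_i(\xi)-V_i(-\xi)$ for $0\le\xi\le1$. We claim that $d_i\ge-2K$ and $v_i\ge-K$ at every site. Initially $d_0\ge0$, and there are two cases for the induction.

- If the symbol at $i$ is $y^-$, then $u_{i-1}\ge0$, so $v_i\ge-M$. By (7), $d_i\ge2\min(v_i,0)-\log2\ge-2K$.
- If the symbol is $y^+$, then $v_i\ge u_{i-1}=d_{i-1}(1)/2\ge-K$. Let $m$ be optimal in (6) for $-\xi$, and use $|m|$ for $\xi$. This gives $d_i(\xi)\ge V_{i-1}(|m|)-V_{i-1}(m)\ge-2K$.

Now let $\xi\ge4/5$, and put $s=v_i+J\xi$. By (4), $s>2-\frac12\log2>1.65$. Comparing a maximizer $m$ in (6) with the choice $m=1$, and using the chord bound on $V_{i-1}$, gives $H(m)\ge s(1-m)$. By concavity, $H(m)/(1-m)$ is nondecreasing. Its value at $4/5$ is less than $1.63$, so $m>4/5$.

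Backward induction shows that, at $b_2$, every optimizer on the core with right boundary value at least $4/5$ exceeds $4/5$ at every site.

*Step 2: every optimizer has a negative coordinate at $b_1$.* The first $2r_0+1$ middle symbols cannot all be $y^-$, since Lemma A.2 would then contradict Step 1. Let $i_0$ be the first middle site carrying $y^+$. The interval $I'=\{i_0,\dots,j+k\}$ has at least $k-2r_0$ sites.

On $I'$ the induction of Step 1 can be reflected. A symbol $y^+$ there has $u_{i-1}<0$, so $v_i\le M$ and, by (7), $d_i\le2K$. A symbol $y^-$ preserves the bounds $v_i\le K$ and $d_i\le2K$. Consequently, an optimizer for $V_{j+k}(-1)$ is below $-4/5$ throughout $I'$. Call its restriction to $I'$ $m^-$.

Changing the two boundary values changes $\Phi$ by at most $4J$. At $b_2$, the configuration $m^-$ is therefore within $8J$ of optimal on $I'$, for any boundary values. On passing to $b_1$, it gains at least $\frac45(b_2-b_1)|I'|$ relative to every nonnegative configuration. By (5), no optimizer at $b_1$ is nonnegative on $I'$.

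*Step 3: a tie.* Consider the core problem with both boundary values equal to $z(b)$, for $b\in[b_1,b_2]$. The set of $b$ having a nonnegative optimizer is closed and contains $b_2$. The set having an optimizer with some coordinate at most zero is closed and contains $b_1$. These sets cover the interval, so they meet at some $b^\circ$. At $b^\circ$ there are thus optimizers $\overline m\ge0$ and $\underline m$, with $\underline m_{i_*}\le0$ for some $i_*$.

We show that $\overline m>1/2$ everywhere. If $\overline m_i\le1/2$, then (2) gives

$$
J(\overline m_{i-1}+\overline m_{i+1})\le0.55+M<4J/5 .
$$

Neither neighbor can then be a boundary site, and one neighbor $i'$ has $\overline m_{i'}<2/5$. The second-order condition in the coordinates $i,i'$ requires

$$
J^2(1-\overline m_i^2)(1-\overline m_{i'}^2)\le1 .
$$

The left side exceeds $6.25\times0.75\times0.84>1$, a contradiction.

*Step 4: arbitrary surroundings.* Add $j+1$ copies of $y^+$ at each end of the core. The resulting word has length $4j+k+2=4r+k_0$. Each site adjacent to the core is the center of a run of $2j+1$ copies of $y^+$.

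Wherever this word occurs, Lemma A.2 shows that the boundary values inherited by the core lie within $\lambda^r/5$ of $z(b)$. Since $z$ is increasing and $\delta=J\lambda^r$, the effective fields on the core at $b^\circ+\delta$ strictly exceed those of the tie problem. At $b^\circ-\delta$ they are strictly smaller. By Lemma A.1, optimizers are at least $\overline m$ in the first case and at most $\underline m$ in the second. They differ by more than $1/2$ at $i_*$. ∎

**Proof of Theorem 3.1.** Let $F_n$ be the maximum of $\Phi$ on $\{1,\dots,n\}$ with zero boundary values. It differs from the maximum in (3) by at most $2J$. It is convex in $b$, with derivative $\sum_tm_t(b)$ almost everywhere. By Lemma A.1, each $m_t(b)$ is nondecreasing.

Apply Lemma 3.1 to a $b$-segment in $\Theta\cap\mathcal R$. Split the sample into disjoint blocks of length $N$. The number of blocks equal to the word stochastically dominates a binomial variable with $\lfloor n/N\rfloor$ trials and success probability $\kappa^N$. With probability at least $1-e^{-cn}$, it is at least $n\kappa^N/(2N)$. On this event, for almost every $s\ge\delta$,

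$$
F_n'(b^\circ+s)-F_n'(b^\circ-s)\ge\frac{n\kappa^N}{4N}. \tag{8}
$$

Integrate over $s\in[\delta,2\delta]$, use convexity on $[0,\delta]$, and apply (3). This gives

$$
\widehat L_n(b^\circ+2\delta)+\widehat L_n(b^\circ-2\delta)-2\widehat L_n(b^\circ)
\ge n\delta\Big\{\frac{\kappa^N}{4N}-4\delta\sup|\partial_b^2A|\Big\}-C .
$$

Because $N=4r+k_0$, $\delta=J\lambda^r$ and $\lambda<\kappa^4$, the expression in braces is positive for large $r$. Fix such an $r$. Then $\widehat L_n(b^\circ)$ lies at least $cn$ below $\max_\Theta\widehat L_n$ for large $n$.

By (1), $\widehat L_n/n$ is Lipschitz on $\Theta$, uniformly in $n$ and the data. The same conclusion, with a smaller $c$, therefore holds on a fixed neighborhood of $(J,b^\circ,g)$. Let $\mathcal G$ be the union of these neighborhoods, intersected with $\mathcal R$. It is open, and it is dense because the segment was arbitrary. A finite cover of $\mathcal C$ gives the display in (i).

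A ball of radius $1/n$ around $\widehat\theta_n$ has prior mass at least $n^{-C}$, and $\widehat L_n$ varies by at most $C$ on it. This gives the bound for the idealized posterior.

For the fully factorized posterior, take $q(\theta)$ to be the prior restricted to that ball, together with the optimal state approximation at $\widehat\theta_n$. This attains an evidence lower bound of at least $\max\widehat L_n-C\log n$. Any fully factorized approximation attains at most $\int\widehat L_n\,dq$. The optimal one therefore satisfies $cn\,q(\mathcal C)\le C\log n$.

For (ii), splitting an interval in two changes the optimal value by at most $J$. The subadditive ergodic theorem and the Lipschitz bound give uniform almost sure convergence. Part (i) excludes maximizers in $\mathcal G$.

Finally, (8) passes to the convex limit. On every segment, it produces increments of $\partial_b\mathcal L$ of at least $c\kappa^{4r}/r-C\lambda^r$ over intervals of length at most $4J\lambda^r$. Since $\kappa^{4r}=(\lambda^r)^D$, this excludes Hölder continuity of any order greater than $D$. ∎

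**Proof of Corollary 3.1.** The model satisfies Assumption 3.1(ii) when $\min g_\pm\ge\kappa$. Apply Theorem 3.1(i) to a compact neighborhood of the true value to obtain inconsistency.

By invariance of domain, a continuous one-to-one map on a nonempty open set has an open image. An open subset of $\Theta\cap\mathcal R$ meets $\mathcal G$, which contradicts Theorem 3.1(ii). ∎

**Proof of Theorem 3.2.** Primes on $A$ denote derivatives in $b$. Let $\mu(b_0,b)$ be the limiting mean of the optimizer, defined in Lemma A.4.

*Part (i).* By Lemma A.4(ii)–(iii), $\mathcal L$ has strictly increasing differences in $(b_0,b)$. Thus, for $b_0<b_0'$, any corresponding maximizers satisfy $b\le b'$. By Lemma A.4(iii)–(iv),

$$
A'(b')-A'(b)=\mu(b_0',b')-\mu(b_0,b)\ge c(b_0'-b_0).
$$

Since $A''$ is bounded, $b'-b\ge c(b_0'-b_0)$, with a new constant $c$.

The range of $b_\star$ avoids $\mathcal G$, so it is nowhere dense. A strictly increasing function with nowhere dense range has a jump in every interval.

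Near-additivity makes $\mathcal L$ a uniform limit of finite-sample expectations, so $\mathcal L$ is continuous in $b_0$. Both one-sided limits of $b_\star$ are therefore maximizers. All maximizers lie between these limits, which proves the remaining claims.

*Part (ii).* Fix $b_0\notin\mathcal D$, and abbreviate $b_\star=b_\star(b_0)$. Let $M_n(b)$ be the sum of the coordinates of the largest optimizer in (3). Define

$$
S_n(b)=n^{-1/2}\{M_n(b)-nA'(b)\},\qquad Z_n=S_n(b_\star).
$$

For fixed $\tau$, put $b_{0n}=b_0+\tau/\sqrt n$ and $b_n=b_\star(b_{0n})$. Then $b_n\to b_\star$.

The Kullback–Leibler divergence of the sample law at $b_0$ from that at $b_{0n}$ is at most the divergence between the state chains, and hence at most $C\tau^2$. For every event $E$,

$$
\Pr\nolimits_{b_0}(E)\le\frac{C\tau^2+\log2}{\log\{1/\Pr_{b_{0n}}(E)\}}. \tag{9}
$$

Let $f_t=m_t^{+,\ell}(b_\star)$ be the finite-window statistic of Lemma A.4, and let $\Gamma_\ell=\partial_{b_0}E_{b_0}f_0$. The central limit theorem for finite Markov chains applies to $\sum_tf_t$. Denote its asymptotic variance by $\sigma_\ell^2$. Lemma A.5(ii) then shows that $Z_n\Rightarrow N(0,\sigma^2)$, where $\sigma=\lim_\ell\sigma_\ell$.

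Apply Lemma A.5(ii) also at $(b_{0n},b_n)$, with the same $f_t$, and transfer the result by (9). Since $\sqrt n(E_{b_{0n}}f_0-E_{b_0}f_0)\to\tau\Gamma_\ell$, the difference

$$
S_n(b_n)-Z_n+\tau\Gamma_\ell
$$

tends to zero in probability as first $n\to\infty$ and then $\ell\to\infty$. The first two terms do not depend on $\ell$, so $\Gamma_\ell$ is a Cauchy sequence. Calling its limit $\Gamma$, we have

$$
S_n(b_n)=Z_n-\tau\Gamma+o_p(1). \tag{10}
$$

Lemma A.4(iii) gives $\Gamma>0$. The derivative of $E\sum_tf_t$ is its covariance with the complete-data score, whose variance is $O(n)$. By Cauchy–Schwarz, $\Gamma_\ell\le C\sigma_\ell$, so $\sigma>0$.

Choose $\delta_n\to0$ slowly enough that $|\widehat b_n-b_n|\le\delta_n$ with probability tending to one. Lemma A.5(i) and (9) give, for $|b-b_n|\le\delta_n$,

$$
\widehat L_n(b)-\widehat L_n(b_n)\le\sqrt n\,\{(b-b_n)S_n(b_n)+|b-b_n|\rho_n\},\qquad\rho_n=o_p(1). \tag{11}
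$$

Take $b=\widehat b_n$. Then $S_n(b_n)<-\rho_n$ implies $\widehat b_n\le b_n$, and $S_n(b_n)>\rho_n$ implies $\widehat b_n\ge b_n$. The function $\psi$ is nondecreasing, and $\psi(b_n)=b_{0n}$. Using (10) on a fine finite grid of values of $\tau$, we obtain

$$
\sqrt n\{\psi(\widehat b_n)-b_0\}=Z_n/\Gamma+o_p(1).
$$

*Part (iii).* By (i) and Lebesgue's differentiation theorem, $0<\dot b_\star<\infty$ almost everywhere. The estimator lies between the one-sided limits of $b_\star(\cdot)$ at $\psi(\widehat b_n)$, with probability tending to one. At a point of differentiability, therefore,

$$
\sqrt n(\widehat b_n-b_\star)=\dot b_\star Z_n/\Gamma+o_p(1).
$$

Here $b_n=b_\star+\{\dot b_\star\tau+o(1)\}/\sqrt n$. Since $M_n$ is nondecreasing and $A$ is smooth, (10) on a fine grid implies

$$
S_n(b_\star+u/\sqrt n)=Z_n-u\Gamma/\dot b_\star+o_p(1),
$$

uniformly for $u$ in compact sets. By (3), $\widehat L_n'=\sqrt nS_n+O(1)$ almost everywhere. Integration gives, again uniformly on compact sets,

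$$
\widehat L_n(b_\star+u/\sqrt n)-\widehat L_n(b_\star)=uZ_n-\frac{\Gamma u^2}{2\dot b_\star}+o_p(1). \tag{12}
$$

It remains to control the tails. For large fixed $\tau$, (10) and (11) imply, with probability close to one, that

$$
\widehat L_n(b)\le\widehat L_n(b_n)-\sqrt n(b-b_n),\qquad b_n\le b\le b_n+\delta_n .
$$

By (12), $\widehat L_n(b_n)-\widehat L_n(b_\star)$ becomes arbitrarily negative as $\tau$ increases. The left tail is treated in the same way. Outside these neighborhoods, uniform convergence and uniqueness of the maximizer give $\widehat L_n\le\widehat L_n(b_\star)-\sqrt n$ with probability tending to one, provided $\delta_n\to0$ slowly enough. These bounds and (12) give convergence in total variation.

*Part (iv).* Let $U_k$ be the set of $b_0$ for which the two inequalities hold for some $n\ge k$ and some $s_n$. For each $n$, probabilities are continuous in $b_0$, so $U_k$ is open.

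Take $\beta_1<\beta_2$ in $\Theta_0\setminus\mathcal D$. Choose a nondegenerate interval $[s,s']\subset\mathcal G$ strictly between $b_\star(\beta_1)$ and $b_\star(\beta_2)$. The probability that $\widehat b_n>s'$ tends to zero under $\beta_1$ and to one under $\beta_2$. For large $n$, it therefore equals $1/2$ at some intermediate true value.

By Theorem 3.1(i), $\Pr(s\le\widehat b_n\le s')\to0$ uniformly in the true value. Once $e_n<s'-s$ and $n\ge k$ is large, the intermediate value belongs to $U_k$. Thus every $U_k$ is dense, and $\bigcap_kU_k$ is residual. ∎

### A.2 Additional lemmas

The *effective field* at a site is $h_i$ plus $J$ times the sum of any adjacent boundary values.

**Lemma A.1 (Topkis comparison).** *For fixed $J>0$ and $I$, largest and smallest optimizers exist and are nondecreasing in the effective fields. If one problem has strictly larger effective fields at every site, each of its optimizers dominates each optimizer of the other problem.*

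*Proof.* Let $\Phi_2=\Phi_1+\sum_i\epsilon_im_i$ with $\epsilon_i\ge0$, and let $m,m'$ be respective optimizers. Since $J>0$,

$$
\Phi_1(m\wedge m')+\Phi_2(m\vee m')\ge\Phi_1(m)+\Phi_2(m')+\sum_i\epsilon_i(m_i-m_i')_+ .
$$

Thus $m\wedge m'$ and $m\vee m'$ are respective optimizers, and the last sum vanishes. The claims follow from this and compactness. ∎

**Lemma A.2.** *Let $J>5/2$, $\eta>0$ and $r_0=\lceil40J/\eta\rceil+1$. Suppose the field equals a constant $h^+\ge\eta$ on $2(r+r_0)+1$ consecutive sites. At the central site $i$, every optimizer satisfies*

$$
m_i\ge4/5,\qquad |m_i-z(h^+)|\le\lambda^r/5 .
$$

*Here $z(h^+)$ is the unique solution in $[4/5,1]$ of $z=\tanh(h^++2Jz)$, and it is continuous and increasing in $h^+$. The reflected statement holds for fields at most $-\eta$.*

*Proof.* Put $\varphi(m)=Jm^2+H(m)+h^+m$. The part of $\Phi$ involving the run equals

$$
\sum_i\varphi(m_i)-\frac J2\sum_i(m_i-m_{i+1})^2
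$$

plus two end terms, each lying in $[-3J/2,J/2]$.

We have $\varphi'\ge\eta$ on $[0,9/10]$, and $\varphi(-m)=\varphi(m)-2h^+m$. Hence $\varphi(m)\le\max\varphi-\eta/10$ for all $m\le4/5$. Comparison with the constant configuration that maximizes $\varphi$ shows that at most $40J/\eta$ sites have $m_i\le4/5$. The outer $r_0$ sites at each end therefore include one with $m_i>4/5$.

Between these two sites, replace $m_i$ by $\max(|m_i|,4/5)$. No squared difference increases, and $\varphi$ strictly increases at every altered site. Optimality forces $m_i\ge4/5$ on the central $2r+1$ sites.

On $[4/5,1]^2$, the right side of (2) is Lipschitz in the maximum norm, with constant at most $2J\operatorname{sech}^2(8J/5)\le\lambda<1$. It takes values in $[4/5,1]$. This gives the properties of $z$, and iterating (2) $r$ times gives the bound. ∎

**Lemma A.3.** *Under Assumption 3.2(i)–(iii), for all sufficiently large $J$, the interval $\Theta_0$ and all maximizers of $\mathcal L(b_0,\cdot)$, for $b_0\in\Theta_0$, lie in $(-B/2,B/2)$.*

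*Proof.* On $\Theta_0$, the ratio $\alpha_+/\alpha_-$ lies in $(1/3,3)$. As $J\to\infty$, both switching probabilities therefore tend to zero uniformly. So do $b_0$ and the entropy rate $H_X$ of the chain.

The criterion $\widehat L_n(b)$ is at most the log-likelihood. Using a point mass at the true state path gives $\widehat L_n(b_0)\ge\log p_{b_0}(X_1^n,Y_1^n)$. Thus the Kullback–Leibler rate of the true observation law from that of any maximizer is at most $H_X$.

Let $b\in[B/2,B]$. For $t>0$, the variational formula for relative entropy bounds this rate below by

$$
-tE_{b_0}a(Y_1)-\lim_nn^{-1}\log E_b\exp\Big\{-t\sum_{i\le n}a(Y_i)\Big\}.
$$

Write $E_\pm$ for expectation under $g_\pm$, and put $\phi_\pm=E_\pm e^{-ta(Y)}$. The limit above is the logarithm of the spectral radius of the transition matrix multiplied by $\operatorname{diag}(\phi_+,\phi_-)$.

As $J\to\infty$, this product converges, uniformly in $b$, to a triangular matrix with diagonal entries $\phi_+$ and $e^{-2b}\phi_-$. For small fixed $t$, the first entry is larger. The lower bound is then at least

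$$
\tfrac t4(E_+a-E_-a)-Ct^2-o(1).
$$

For small $t$ and large $J$, this exceeds $H_X$. Negative $b$ is treated symmetrically. ∎

In the remaining lemmas, Assumption 3.2 holds, and constants are uniform over $b_0\in\Theta_0$. Extend the data to a two-sided stationary sequence.

Let $m_t^{+,\ell}(b)$ be the central coordinate of the largest optimizer on $[t-\ell,t+\ell]$ with boundary values $+1$. Define $m_t^{-,\ell}(b)$ from the smallest optimizer with boundary values $-1$. By Lemma A.1, the coordinate at $t$ of any optimizer on a larger interval lies between these two values. In particular, $m_t^{+,\ell}$ decreases in $\ell$. Put

$$
m_t(b)=\lim_{\ell\to\infty} m_t^{+,\ell}(b),\qquad\mu(b_0,b)=E_{b_0}m_0(b).
$$

Both are nondecreasing in $b$. We omit $b_0$ when it is fixed.

**Lemma A.4.** *(i) With $\varepsilon_\ell=C(1+\ell)^{-2}$, for all $b\in\Theta$,*

$$
\mu(b-\varepsilon_\ell)-2\varepsilon_\ell\le Em_0^{-,\ell}(b)\le Em_0^{+,\ell}(b)\le\mu(b+\varepsilon_\ell)+2\varepsilon_\ell. \tag{13}
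$$

*(ii) $\mathcal L(b_0,b)-\mathcal L(b_0,0)=\int_0^b\{\mu(b_0,s)-A'(s)\}\,ds$.*

*(iii) For $b_0<b_0'$, $b\in\Theta$ and every $\ell$, we have $E_{b_0'}m_0^{+,\ell}(b)-E_{b_0}m_0^{+,\ell}(b)\ge c(b_0'-b_0)$. The same bound holds for $\mu$.*

*(iv) If $b_\star$ is any maximizer of $\mathcal L(b_0,\cdot)$, then $|\mu(b)-A'(b_\star)|\le C|b-b_\star|$ for all $b$.*

*Proof.* (i) Let $r=\lfloor2\log\ell/\log(1/\lambda)\rfloor$. Then $\lambda^r\le C\ell^{-2}$ and $\kappa^{2r}\ge\ell^{-D}$. Except with probability

$$
2\exp(-c\ell^{1-D}/\log\ell)\le C\ell^{-2},
$$

each half of the window contains a run of $2(r+r_0)+1$ copies of $y^+$.

On this event, apply Lemma A.2 at the centers of the two runs and Lemma A.1 between them. For large $\ell$, this gives $m_0^{+,\ell}(b)\le m_0^{-,\ell}(b+J\lambda^r)$ for all $b$ in a neighborhood of $\Theta$. Since $m_0^{-,\ell}\le m_0\le m_0^{+,\ell}$, (13) follows. Small $\ell$ is covered by enlarging $C$.

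(ii) The window bounds, (13) and the ergodic theorem give $M_n(b)/n\to\mu(b)$ at continuity points of $\mu$. Integrate the identity $\widehat L_n'=M_n-nA'+O(1)$, which holds almost everywhere.

(iii) The probability of moving to $+1$ increases in both the current state and $b_0$. The stationary probability of $+1$ also increases in $b_0$, with derivative bounded below. Moreover, $a(Y)$ is stochastically larger under $g_+$ than under $g_-$. The two data sequences can therefore be coupled so that $a(Y_t)\le a(Y_t')$ for all $t$, with mean difference at least $c(b_0'-b_0)$.

The largest optimizers are then ordered. The argument of $\tanh$ in (2) is bounded, so their central coordinates differ by at least $c\{a(Y_0')-a(Y_0)\}$. Take expectations, and let $\ell\to\infty$ for the last claim.

(iv) The maximizer is interior, so (ii) gives $\mu(b_\star+)\le A'(b_\star)\le\mu(b_\star-)$. Monotonicity forces equality. For $0<s\le B/4$, optimality then gives

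$$
s\{\mu(b_\star+s)-A'(b_\star)\}\le\int_{b_\star}^{b_\star+2s}\{\mu(u)-A'(b_\star)\}\,du\le Cs^2 .
$$

The left side of $b_\star$ is treated in the same way. Larger distances are covered because $\mu$ is bounded. ∎

Part (iv) is what makes a limit theory possible. Although $\mu$ is rough in every interval, it is Lipschitz at each point that VB can select.

**Lemma A.5.** *Let $b_\star$ be any maximizer of $\mathcal L(b_0,\cdot)$.*

*(i) For $0<\delta\le B/8$ there is a statistic $\rho_n\ge0$, with $E\rho_n\le C(\delta^{1/4}+n^{-1/2}\log n)$, such that for all $|b-b_\star|\le\delta$,*

$$
\widehat L_n(b)-\widehat L_n(b_\star)\le\sqrt n\,\{(b-b_\star)S_n(b_\star)+|b-b_\star|\rho_n\}.
$$

*(ii) If $b'\in\Theta$, $|b'-b_\star|\le\ell^{-2}$ and $f_t=m_t^{+,\ell}(b')$, then*

$$
E\Big|S_n(b_\star)-n^{-1/2}\sum_{t=\ell+1}^{n-\ell}(f_t-Ef_t)\Big|\le C\ell^{-1/2}+C\ell n^{-1/2}.
$$

*Proof.* Put $\Delta_\ell(b)=E\{m_0^{+,\ell}(b)-m_0^{-,\ell}(b)\}$. We first show that, for $0<s\le B/2$,

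$$
\Delta_\ell(b_\star)\le C\varepsilon_\ell,\qquad \frac1{2s}\int_{|b-b_\star|\le s}\Delta_\ell(b)\,db\le C\varepsilon_\ell. \tag{14}
$$

The first bound follows from (13) and Lemma A.4(iv), and so does the second when $s\le\varepsilon_\ell$. When $s>\varepsilon_\ell$, the integral of $\mu(b+\varepsilon_\ell)-\mu(b-\varepsilon_\ell)$ is at most

$$
2\varepsilon_\ell\{\mu(b_\star+2s)-\mu(b_\star-2s)\}\le C\varepsilon_\ell s .
$$

This proves (14). Comparing windows at each site gives

$$
E\Big|M_n(b)-\sum_{t\le n}m_t(b)\Big|\le\sum_{t\le n}\Delta_{\min(t-1,n-t)}(b). \tag{15}
$$

By (14), the right side is bounded by $C$, both at $b_\star$ and on average around it.

The chain $(X_t,Y_t)$ is uniformly geometrically ergodic. Hence a stationary function $\xi_t$ of a window of radius $\ell\ge1$ satisfies

$$
\operatorname{Var}\Big(\sum_{t\le n}\xi_t\Big)\le Cn\ell\,E\xi_0^2. \tag{16}
$$

For $|b-b_\star|\le s$, consider $\xi_t=m_t(b)-m_t(b_\star)$. Monotonicity and Lemma A.4(iv) give $E|\xi_0|\le Cs$. Write $\xi_t$ as the telescoping sum of its approximations $m_t^{+,\ell}(b)-m_t^{+,\ell}(b_\star)$ at the radii $\ell_k=2^k\lceil s^{-1/2}\rceil$. All these variables are bounded, so their second moments are at most a constant times their first absolute moments. By (14), (16) and Jensen's inequality,

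$$
\frac1{2s}\int_{|b-b_\star|\le s}\operatorname{Var}\Big(\sum_{t\le n}\xi_t\Big)^{1/2}db\le C\sqrt n\Big\{(\ell_0s)^{1/2}+\sum_{k\ge0}\ell_k^{-1/2}\Big\}\le C\sqrt n\,s^{1/4}. \tag{17}
$$

Now define

$$
R_n(b)=M_n(b)-n\mu(b)-M_n(b_\star)+n\mu(b_\star).
$$

By (15) and (17), the average of $E|R_n(b)|$ over $|b-b_\star|\le s$ is at most $C(\sqrt n\,s^{1/4}+1)$. For $|b-b_\star|\le1/n$, monotonicity gives

$$
|R_n(b)|\le M_n(b_\star+1/n)-M_n(b_\star-1/n)+C .
$$

The right side has bounded expectation, by (13) and Lemma A.4(iv). Summing over dyadic $s$ between $1/n$ and $2\delta$ yields

$$
E\sup_{0<|b-b_\star|\le\delta}\frac1{|b-b_\star|}\Big|\int_{b_\star}^bR_n(u)\,du\Big|\le C(\sqrt n\,\delta^{1/4}+\log n).
$$

Since $\mu(b_\star)=A'(b_\star)$, we have almost everywhere

$$
\widehat L_n'(b)=n\{\mu(b)-A'(b)\}+\sqrt nS_n(b_\star)+R_n(b)+O(1).
$$

The integral of the first term from $b_\star$ to $b$ is nonpositive, because $b_\star$ maximizes $\mathcal L$. This proves (i).

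For (ii), take $\xi_t=m_t(b_\star)-f_t$. By (13) and Lemma A.4(iv), $E|\xi_0|\le C\ell^{-2}$. Telescope at the radii $2^k\ell$, and use the first bound in (14) together with (16). This gives $\operatorname{Var}(\sum_t\xi_t)\le Cn/\ell$. Bound (15) at $b_\star$ and the $2\ell$ omitted terms account for the remaining error. ∎
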